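# Irreparability of Linear Bilevel Problems with Rotations Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear bilevel problem with rotations is irreparable if no sufficiently small perturbation of it has an optimal solution. We ask whether an algorithm can recognize this property, and we prove that none can. The result holds for counterfactual-explanation problems with rational polyhedral data, 14 leader variables, 19 follower variables, and one rotating constraint that is affine in the leader's decision. The perturbations are $C^1$-small changes of that constraint and of the leader's objective. The result also holds without coupling constraints, with one more follower variable whose coefficient is not perturbed. By contrast, deciding whether an unperturbed counterfactual-explanation problem with one such constraint has a solution is $\Delta_2^p$-complete, and it takes polynomial time if the number of follower variables is fixed.

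*2020 Mathematics Subject Classification.* Primary 90C31, 90C60; Secondary 03D35, 55S36.

*Key words and phrases.* Bilevel optimization, Attainment, Irreparable problems, Undecidability, Counterfactual explanations.

## 1. Introduction

If the leader of a linear bilevel problem controls coefficients of the follower's constraint matrix, the leader's infimum may fail to be attained even though all variables are bounded. Such problems arise when one looks for a cheapest counterfactual explanation (CE) of a linear program; see Kurtz et al. (2026) and Lefebvre and Schmidt (2026). Daniilidis et al. (2026) call them linear bilevel problems with rotations. They give examples in which non-attainment survives every small perturbation from a prescribed class, and they call these examples irreparable.

We study the model behind their Theorem 5.2. Up to the sign of the constraint, it reads

$$
\begin{aligned}
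\min_{x,y}\quad & c^\top x+\rho(x)\\
\text{s.t.}\quad & x\in X,\quad y\in\Theta,\\
& y\in\operatorname{argmin}_{y'}\{e^\top y' : y'\in Y,\ (A(x)+\alpha(x))\,y'\le b+\delta\}.
\end{aligned}
\tag{$P(\omega)$}
$$

Here $X$, $Y$, and $\Theta$ are polytopes, $A(x)$ is a single row, and $\omega=(\rho,\alpha,\delta)$ with $\delta\ge0$ is the perturbation. The polytope $\Theta$ contains the responses that the leader wants to induce.

Daniilidis et al. (2026) verify each example by a direct argument. It is natural to ask for a general test. Since the data are linear and only arbitrarily small perturbations matter, one might expect a criterion resembling a constraint qualification. We show that no criterion that can be checked by an algorithm characterizes irreparability.

Related questions have been studied from the viewpoint of complexity. Ahmadi and Zhang (2020) prove that testing attainment is strongly NP-hard for several classes of polynomial optimization problems. Boveroux et al. (2026) treat linear programs whose matrix depends on a scalar parameter, and Sugishita and Carvalho (2026) treat multilevel linear programs. These questions are decidable by quantifier elimination. That tool does not apply to irreparability, whose definition quantifies over functions.

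The closest earlier result is due to Franek and Krčál (2015). They show that it is undecidable whether every continuous map within a given uniform distance of a piecewise linear map has a zero. Their proof uses the undecidability of the topological extension problem, established by Čadek et al. (2014). We use the same theorem, and the link between extensions and robust zeros is taken from their work. Our setting adds three difficulties:

- The derivative of the perturbation must be small as well.
- The data consist of convex polytopes and one affine row.
- The property that has to persist is the absence of a minimizer, which a single new feasible point can destroy.

We obtain the following results.

(i) In Section 2, we show that deciding whether $P(0)$ has a solution is $\Delta_2^p$-complete, and polynomial for a fixed number of follower variables. Irreparability under polynomial perturbations of a given degree is decidable.

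(ii) In Sections 3 and 4, we prove that irreparability under $C^1$ perturbations is undecidable with 14 leader and 19 follower variables. Only $Y$ and $\Theta$ vary in the construction. It follows that the irreparable instances are not recursively enumerable and that the degree needed for a polynomial repair has no computable bound.

(iii) In Section 5, we remove the coupling constraint $y\in\Theta$ and keep the leader's objective linear. This requires one more follower variable, whose zero coefficient in the rotating constraint is not perturbed.

Section 6 states the cases that remain open.

## 2. Attainment and Repairs of Bounded Degree

Throughout, an *instance* consists of data of the following kind.

**Assumption 2.1.**

(i) The sets $X\subset\mathbb R^p$ and $Y,\Theta\subset\mathbb R^q$ are polytopes given by rational inequalities.

(ii) The map $A:\mathbb R^p\to\mathbb R^{1\times q}$ is affine with rational coefficients, and $b$, $c$, $e$ are rational.

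Let $W=C^1(X;\mathbb R)\times C^1(X;\mathbb R^{1\times q})\times\mathbb R_+$, with

$$\|\omega\|=\max\{\|\rho\|_\infty,\|\nabla\rho\|_\infty,\|\alpha\|_\infty,\|J\alpha\|_\infty,\delta\}.$$

Let $W_k\subset W$ consist of the perturbations for which $\rho$ and $\alpha$ are polynomials of degree at most $k$.

**Definition 2.2** (Daniilidis et al. 2026, Definition 4.1). *An instance is irreparable relative to $W'\subseteq W$ if there is an $\varepsilon>0$ such that $P(\omega)$ has no optimal solution for any $\omega\in W'$ with $\|\omega\|<\varepsilon$. Otherwise, it is repairable in $W'$.*

We also write $\|\omega\|_{\rm Lip}$ for the largest of $\delta$, the uniform norms of $\rho$ and $\alpha$, and their Lipschitz constants in the maximum norm. Since $X$ is convex, $\|\omega\|_{\rm Lip}\le p\|\omega\|$ on $W$.

We first consider the unperturbed problem. Recall that $\Delta_2^p$ is the class of problems solvable in polynomial time with an NP oracle.

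**Proposition 2.3.** *Under Assumption 2.1, deciding whether $P(0)$ has an optimal solution is $\Delta_2^p$-complete. For fixed $q$, it can be decided in polynomial time.*

*Proof.* Write $Y=\{y:By\le\beta\}$. We divide the feasible leader decisions into pieces according to the follower's optimality conditions.

If the rotating constraint has multiplier zero, the response lies in the polytope $\Theta\cap\operatorname{argmin}_Y e^\top y$. Each vertex $y$ of this polytope gives a piece $\{x\in X:A(x)y\le b\}$.

If the multiplier is positive, we divide the optimality conditions by it. Let $I$ be a set of at most $q$ rows of $B$ such that $\Theta_I=\{y\in\Theta\cap Y:B_Iy=\beta_I\}$ is non-empty. Let $[e_I^-,e_I^+]$ be the range of $e^\top y$ on $\Theta_I$. The corresponding piece consists of all $x\in X$ for which some $\mu>0$ and $\lambda\ge0$ satisfy

$$A(x)^\top+\mu e+B_I^\top\lambda=0,\qquad \mu e_I^-\le-b-\lambda^\top\beta_I\le\mu e_I^+.$$

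Given the equation, the two inequalities say that $A(x)y=b$ for some $y\in\Theta_I$. By linear programming duality and Carathéodory's theorem, the union of all pieces is the set of feasible leader decisions.

Each piece is described by a linear system of polynomial size with at most one strict inequality. Linear programming therefore decides whether it is empty, computes the infimum of $c^\top x$ on it, and decides whether this infimum is attained. The infima are rationals of polynomial size. Binary search with an NP oracle finds the smallest one, and a last query asks whether some piece attains it. For fixed $q$, there are polynomially many pieces, and we can enumerate them.

For hardness, take a formula in conjunctive normal form with $n$ variables and an index $j$. It is $\Delta_2^p$-complete to decide whether the formula is satisfiable and its lexicographically largest satisfying assignment has $\xi_j=1$ (Krentel 1988).

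Let the leader choose $(\xi,t)\in[0,1]^{n+1}$ subject to the usual clause inequalities and $t\ge\xi_j$. The follower maximizes $s$ over $Y=\{(w,\bar w,s)\in[0,1]^{2n+1}:w+\bar w=\mathbf 1\}$ subject to

$$\sum_{i=1}^n\big(\xi_i\bar w_i+(1-\xi_i)w_i\big)+ts\le0.$$

Set $\Theta=\{y\in Y:s=0\}$. All terms on the left are nonnegative, so a decision $(\xi,t)\in X$ is feasible exactly if $\xi$ is binary and $t>0$. Hence $t-\sum_i2^{n-i+1}\xi_i$ has a minimizer exactly if the largest satisfying assignment exists and has $\xi_j=1$. $\square$

**Proposition 2.4.** *Given an instance and $k\in\mathbb N$, it is decidable whether the instance is irreparable relative to $W_k$.*

*Proof.* An element of $W_k$ is described by finitely many real numbers. Definition 2.2 thus becomes a first-order sentence over the real field, and such sentences are decidable (Tarski 1951). $\square$

## 3. From Simplicial Complexes to Rotations

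### 3.1. The Extension Problem

We identify a simplicial complex with its geometric realization. The following is the case $k=2$ of Theorem 1.1(a) in Čadek et al. (2014).

**Theorem 3.1** (Čadek et al. 2014). *There is a triangulated 2-sphere $\Sigma$ for which the following problem is undecidable. Given finite simplicial complexes $T_0\subseteq T$ with $\dim T=4$ and a simplicial map $f:T_0\to\Sigma$, decide whether $f$ extends to a continuous map $T\to\Sigma$.*

We need a version of the argument of Franek and Krčál (2015) in which zeros are removed by arbitrarily small multiples of one fixed map. For a simplex $\sigma$, we write $\operatorname{cone}g(\sigma)$ for the closed convex cone generated by the values of $g$ at its vertices.

**Lemma 3.2.** *From $(T,T_0,f)$, one can compute a complex $\Delta$ of dimension 4 and a map $g:\Delta\to\mathbb R^3$ that is affine on each simplex, integral at all vertices, and zero at some vertex, such that the following hold.*

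(i) *If $f$ extends, there is a continuous $\psi:\Delta\to\mathbb R^3$ with $\psi(\xi)\notin\operatorname{cone}g(\sigma)$ for every closed simplex $\sigma$ and every $\xi\in\sigma$.*

(ii) *If $f$ does not extend, every continuous $g':\Delta\to\mathbb R^3$ with $\|g'-g\|_\infty\le1$ has a zero.*

*Proof.* Let $Q$ be the tetrahedron with vertices $(6,6,6)$, $(6,-6,-6)$, $(-6,6,-6)$, and $(-6,-6,6)$. It contains $[-2,2]^3$. Send the vertices of one triangle of $\Sigma$ to three vertices of $Q$, and all other vertices to the fourth. This simplicial map $\Sigma\to\partial Q$ has degree $\pm1$, so it is a homotopy equivalence. By the homotopy extension property, we may therefore assume that $\Sigma=\partial Q$.

We may also replace $T_0$ by its 3-skeleton, because an extension from that skeleton can be redefined as $f$ on the 4-simplices of $T_0$.

Let $\Delta=(T\times\{0\})\cup(T_0\times[0,1])$, where the prisms are triangulated in the standard way without new vertices. At the vertices, set $g(v,0)=0$ and $g(v,1)=f(v)$.

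If $\bar f$ extends $f$, let $\psi(\xi,t)=-\bar f(\xi)$. On a simplex of $T\times\{0\}$, the cone in (i) is $\{0\}$, and $\psi$ does not vanish. On the prism over a simplex $\sigma'$ of $T_0$, both $g$ and the nowhere vanishing map $-\psi$ take values in the pointed cone $\operatorname{cone}f(\sigma')$. This proves (i).

Now suppose that $\|g'-g\|_\infty\le1$ and that $g'$ has no zero. The values of $f$ have maximum norm at least 2. Hence, as maps $T_0\to\mathbb R^3\setminus\{0\}$, the map $f=g(\cdot,1)$ is homotopic to $g'(\cdot,1)$, and thus to $g'(\cdot,0)$. The last map extends to $T$, so $f$ does as well. Radial projection onto $\partial Q$ gives an extension with values in $\Sigma$, which proves (ii). $\square$

### 3.2. The Instance

We first describe the idea. Feasible leader decisions will correspond to zeros of a perturbation of $g$. This alone is not enough, because a perturbation could create an isolated zero and make it the cheapest decision. We therefore place $\Delta$ on a cone of constraint rows. The cost decreases toward the apex, which is the zero row and does not induce a response in $\Theta$. A perturbation may also move the available rows away from the apex. For that case we add ten simplices, called *guards*, which give the leader a cheaper option whose infimum is again unattained.

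**The guards.** There is one guard for each of the ten functionals $\varphi(u)=\pm u_i$ on $\mathbb R^5$. It is a 4-simplex with five new vertices $v$, each carrying a vector $u_v\in\mathbb R^5$. The $i$-th coordinate of $u_v$ is fixed by $\varphi(u_v)=1$. The other four coordinates run through the five vertices of

$$D=\Big\{\xi\in\mathbb R^4:\ \xi_j\ge-2\text{ for all }j,\ \sum_j\xi_j\le8\Big\}.$$

The five vectors of a guard are linearly independent, and $\|u_v\|_\infty\le14$. Every point of $[-1,1]^4$ has all its barycentric coordinates in $D$ at least $1/16$.

Let $\mathcal K$ be the disjoint union of $\Delta$ and the ten guards with their faces. Label its vertices by distinct positive integers. For a guard vertex, set $\chi_v=-1$. For a vertex of $\Delta$, set $\chi_v=1$ and $u_v=(g(v),-1,0)$. In both cases, let

$$p_v=(1,v,v^2,\dots,v^{10},\chi_v,u_v)\in\mathbb R^{17}.$$

Each non-empty simplex $\sigma$ of $\mathcal K$ has a *level* $s_\sigma$. It is 1 for the faces of the guard of $\varphi(u)=-u_4$, and 0 otherwise.

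**The polytopes.** We use the classical argument for the neighborliness of cyclic polytopes (Gale 1963). For a non-empty simplex $\sigma$ of $\mathcal K$, take the coefficient vector of the polynomial $\prod_{v\in\sigma}(t-v)^2$, which has degree at most 10. Pad it with zeros and scale it by a positive number to obtain $w_\sigma\in\mathbb Q^{17}$ with $\|w_\sigma\|_\infty=1/2$. Then

$$p_v^\top w_\sigma\ge0\quad\text{for all }v,\qquad\text{with equality if and only if }v\in\sigma.\tag{1}$$

Define

$$
\begin{aligned}
Y&=\{(w,s,1)\in\mathbb R^{19}:\ p_v^\top w\ge0\text{ for all }v,\ \|w\|_\infty\le1,\ -1\le s\le2\},\\
\Theta&=\operatorname{conv}\{(w_\sigma,\ s_\sigma\pm\tfrac1{40},\ 1):\ \emptyset\ne\sigma\in\mathcal K\}.
\end{aligned}
$$

The follower maximizes $s$. The remaining data are $X=[-1,1]^{14}$, $b=0$, $c^\top x=x_{12}+x_{13}$, and

$$A(x)=(x_1,\dots,x_{12},\ 0,\ 0,\ 0,\ -x_{13}-x_{14},\ x_{14},\ x_{13},\ x_{14}).$$

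This instance satisfies Assumption 2.1 and can be computed from $(T,T_0,f)$.

**Coordinates for rows.** For a row $a=(\ell,\mu,\nu)\in\mathbb R^{17}\times\mathbb R\times\mathbb R$, set

$$
\begin{aligned}
z(a)&=(\ell_1,\dots,\ell_{12},\mu,\nu),\\
u(a)&=(\ell_{13},\ \ell_{14},\ \ell_{15},\ \ell_{16}+\mu+\nu,\ \ell_{17}-\nu),\\
\chi(a)&=\ell_{12}+\mu.
\end{aligned}
$$

The map $(z,u)$ is a linear isomorphism, and we use the norm $|a|=\max\{\|z(a)\|_\infty,\|u(a)\|_\infty\}$ for rows. For other vectors, $|\cdot|$ and $\operatorname{dist}$ refer to the maximum norm. By construction,

$$z(A(x))=x,\qquad u(A(x))=0,\qquad\chi(A(x))=c^\top x.$$

We identify $p_v$ with the row $(p_v,0,0)$ and set $\tau(s)=(0,1,-s)$. Then

$$u(p_v)=u_v,\quad\chi(p_v)=\chi_v,\quad u(\tau(s))=(0,0,0,1-s,s),\quad\chi(\tau(s))=1.\tag{2}$$

### 3.3. The Follower's Responses

Let $S(a)$ be the set of maximizers of $s$ over $\{y\in Y:ay\le0\}$. Call a pair $(\sigma,s)$ *admissible* if $\sigma$ is a non-empty simplex of $\mathcal K$ and $|s-s_\sigma|\le1/20$, or if $\sigma=\emptyset$ and $s\in[-1,2]$. For such a pair, let

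$$N(\sigma,s)=\Big\{\sum_{v\in\sigma}\lambda_vp_v+\mu\tau(s):\ \lambda\ge0,\ \mu>0\Big\}.$$

These sets do not contain the zero row. For $y=(w,s,1)\in Y$, write $\sigma(y)=\{v:p_v^\top w=0\}$.

**Lemma 3.3.** *One can compute a rational $d>0$ with the following property. If $y=(w,s,1)\in Y$ and $\operatorname{dist}(y,\Theta)<d$, then $(\sigma(y),s)$ is admissible and*

$$y\in S(a)\iff a\in N(\sigma(y),s).$$

*In particular, $S(a)\cap\Theta\ne\emptyset$ if $a\in N(\sigma,s)$ for a non-empty $\sigma\in\mathcal K$ with $|s-s_\sigma|\le1/40$.*

*Proof.* Write $y\in\Theta$ as a convex combination, with positive weights, of points $(w_\sigma,s_\sigma\pm\frac1{40},1)$. By (1), $\sigma(y)$ is the intersection of the simplices involved. If it is non-empty, these simplices have the same level, and $s$ is within $1/40$ of that level.

Hence $\Theta$ is disjoint from the set of all $y\in Y$ satisfying at least one of the following conditions:

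- $\|w\|_\infty=1$ or $s=2$;
- $\sigma(y)$ is non-empty and is not a simplex of $\mathcal K$;
- $|s-s_{\{v\}}|\ge1/20$ for some $v\in\sigma(y)$.

This set is a finite union of rational polytopes. Let $d$ be its distance from $\Theta$, which linear programming computes.

Let $\operatorname{dist}(y,\Theta)<d$ and $a=(\ell,\mu,\nu)$. Then $(\sigma(y),s)$ is admissible. Moreover, $y\in S(a)$ holds exactly if $\mu>0$, $ay=0$, and $w$ minimizes $\ell^\top w$ over $Y$. These conditions are clearly sufficient. If a feasible $y$ violates one of them, the follower can increase $s$, because $s<2$.

Since $\|w\|_\infty<1$, the point $w$ is such a minimizer exactly if $\ell$ is a nonnegative combination of the $p_v$ with $v\in\sigma(y)$. In this case $\ell^\top w=0$, and $ay=0$ means $\nu=-\mu s$. This proves the equivalence. For the last statement, take $y=(w_\sigma,s,1)$. $\square$

The levels were chosen to give the following estimate. If $\sigma$ is a non-empty face of the guard of $\varphi$ and $(\sigma,s)$ is admissible, then (2) yields

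$$\varphi(u(\tau(s)))\ge-\tfrac1{20},\qquad|u(\tau(s))|\ge\tfrac{19}{20}.\tag{3}$$

**Lemma 3.4.** *There is a $\kappa>0$ such that the following hold for all admissible $(\sigma,s)$ and all $a\in N(\sigma,s)$.*

(i) *If $\sigma$ is empty or contained in a guard, then $|u(a)|\ge\kappa|a|$.*

(ii) *If $\sigma$ is not an entire guard, then $\chi(a)+|u(a)|\ge\kappa|a|$.*

*Proof.* Write $a=\sum_{v\in\sigma}\lambda_vp_v+\mu\tau(s)$ and $\Lambda=\sum_v\lambda_v$. By homogeneity and compactness, it suffices to show that the left-hand sides are positive whenever $\lambda\ge0$, $\mu\ge0$, and $\Lambda+\mu=1$.

(i) For $\sigma=\emptyset$, this follows from (2). Otherwise, let $\varphi$ be the functional of the guard and suppose that $u(a)=0$. Applying $\varphi$ and using (3) gives $\Lambda\le\mu/20$. Then

$$\tfrac{19}{20}\mu\le|\mu\,u(\tau(s))|=\Big|\sum_v\lambda_vu_v\Big|\le14\Lambda\le\tfrac{14}{20}\mu.$$

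Thus $\mu=\Lambda=0$, a contradiction.

(ii) If $\sigma$ is empty or belongs to $\Delta$, then $\chi(a)=1$. Otherwise, $\sigma$ is a proper face of the guard of some $\varphi$, and

$$\chi(a)+|u(a)|\ge\chi(a)+\varphi(u(a))=\mu\big(1+\varphi(u(\tau(s)))\big).$$

By (3), this is positive if $\mu>0$. If $\mu=0$, then $\chi(a)=-1$, and four coordinates of $u(a)$ form a boundary point of $D$. Hence $|u(a)|>1$. $\square$

## 4. Undecidability of Irreparability

The following dichotomy is our main result.

**Theorem 4.1.** *For the instance constructed from $(T,T_0,f)$ in Section 3.2, the following hold.*

(i) *If $f$ extends, there is a polynomial row $\alpha$ with at most three nonzero entries such that $P(0,\varepsilon\alpha,0)$ has an optimal solution for every sufficiently small $\varepsilon>0$.*

(ii) *If $f$ does not extend, there is an $\varepsilon>0$ such that, for every Lipschitz perturbation with $\|\omega\|_{\rm Lip}<\varepsilon$, the problem $P(\omega)$ is feasible and has no optimal solution.*

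We prove slightly stronger statements, which are used again in Section 5. For a given perturbation, call $(x,y)$ a *near pair* if $x\in X$, the point $y$ is optimal for the perturbed follower, and $\operatorname{dist}(y,\Theta)<d$. The feasible points of $P(\omega)$ are the near pairs with $y\in\Theta$. The *cost* of a pair is $c^\top x+\rho(x)$.

### 4.1. A Polynomial Repair from an Extension

**Proposition 4.2.** *Suppose that $f$ extends. There are a polynomial row $\alpha$, supported on the entries 13, 14, and 15, and points $x^\circ\in X$ and $y^\circ\in\Theta$ with the following property. For $\omega=(0,\varepsilon\alpha,0)$ and all sufficiently small $\varepsilon>0$, the pair $(x^\circ,y^\circ)$ is a near pair, and every near pair has $x=x^\circ$.*

*Proof.* For $\xi\in\Delta$ with barycentric coordinates $\xi_v$, let $m(\xi)=\sum_v\xi_v(1,v,\dots,v^{10})$. Two points of $\Delta$ involve at most ten vertices, so $m$ is injective by the Vandermonde determinant.

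The property of $\psi$ in Lemma 3.2(i) survives small uniform errors, because the simplices are compact and the cones are closed. Approximating $\psi\circ m^{-1}$ on $m(\Delta)$, we obtain a polynomial map $H:\mathbb R^{11}\to\mathbb R^3$ with

$$H(m(\xi))\notin\operatorname{cone}g(\sigma)\qquad\text{for all }\sigma\in\Delta,\ \xi\in\sigma.\tag{4}$$

The first coordinate of $m$ equals 1, so we may take $H$ homogeneous of some degree $k\ge1$.

Choose a vertex $v$ of $\Delta$ with $g(v)=0$. Let $a^\circ=t(p_v+\tau(0))$, where $t>0$ is so small that $x^\circ=z(a^\circ)$ lies in $X$. By (2), $u(a^\circ)=0$, and hence $A(x^\circ)=a^\circ$. Lemma 3.3 gives a point $y^\circ\in S(a^\circ)\cap\Theta$. Set

$$(\alpha_{13},\alpha_{14},\alpha_{15})(x)=\|x-x^\circ\|_2^2\,H(x_1,\dots,x_{11}).$$

Since $\alpha(x^\circ)=0$, the pair $(x^\circ,y^\circ)$ is a near pair for every $\varepsilon$.

Let $(x,y)$ be any near pair and let $a=A(x)+\varepsilon\alpha(x)$. By Lemma 3.3, $a=\sum_{v\in\sigma}\lambda_vp_v+\mu\tau(s)$ with $(\sigma,s)$ admissible, $\lambda\ge0$, and $\mu>0$. We have $z(a)=x$ and $\alpha(0)=0$. Thus $|u(a)|\le C\varepsilon|a|$ for a constant $C$ independent of $x$ and $\varepsilon$. If $C\varepsilon<\kappa$, Lemma 3.4(i) shows that $\sigma$ is a non-empty simplex of $\Delta$. By (2),

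$$u(a)=\Big(\sum_v\lambda_vg(v),\ \ \mu(1-s)-\sum_v\lambda_v,\ \ \mu s\Big).$$

The last two entries vanish, so $s=0$ and $\xi=\lambda/\mu$ is a point of $\sigma$. Moreover, $(x_1,\dots,x_{11})=\mu\,m(\xi)$. The first three entries give

$$\mu\,g(\xi)=\varepsilon\,\|x-x^\circ\|_2^2\,\mu^kH(m(\xi)).$$

By (4), this forces $x=x^\circ$. $\square$

### 4.2. Irreparability in the Absence of an Extension

**Proposition 4.3.** *Suppose that $f$ does not extend and that $\|\omega\|_{\rm Lip}$ is sufficiently small. Then $P(\omega)$ is feasible. Moreover, for every near pair $(x,y)$, there is a near pair $(x',y')$ of strictly smaller cost with $y'=y$ or $y'\in\Theta$.*

*Proof.* We write $C$ for constants that depend only on the instance. The number $\eta\in(0,1)$ is chosen small in terms of these constants and $\kappa$. Then $\|\omega\|_{\rm Lip}$ is taken small in terms of $\eta$.

The last follower coordinate equals 1. The perturbed follower therefore responds with $S(a(x))$, where

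$$a(x)=A(x)+\tilde\alpha(x),\qquad\tilde\alpha(x)=\alpha(x)-(0,0,\delta).$$

We proceed in five claims.

**Claim 1:** *There are a set of rows $Z\supseteq\{a:|a|\le1/2\}$ and maps $h:Z\to\mathbb R^5$ and $r:Z\to\mathbb R$, both bounded by $\eta$ and $\eta$-Lipschitz, with the following properties. The map $x\mapsto a(x)$ is a bijection from $X$ onto*

$$M=\{a\in Z:u(a)=h(a)\},$$

*and the cost of $x$ equals $\Phi(a(x))$, where $\Phi=\chi+r$.*

Let $\zeta(x)=z(a(x))=x+z(\tilde\alpha(x))$. We may assume that $z\circ\tilde\alpha$ is bounded by $1/2$ and $\frac12$-Lipschitz. Then $\zeta$ is injective with a 2-Lipschitz inverse, and $\zeta(X)\supseteq[-\frac12,\frac12]^{14}$ by the contraction principle. Set $Z=z^{-1}(\zeta(X))$. For $a\in Z$ and $x=\zeta^{-1}(z(a))$, define

$$h(a)=u(\tilde\alpha(x)),\qquad r(a)=\rho(x)-\chi(\tilde\alpha(x)).$$

These maps have the stated properties once $\|\omega\|_{\rm Lip}$ is small.

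We next fix eleven linear right inverses $J$ of $u$. For each guard, we take the one whose image is spanned by the rows $p_v$ of that guard. It satisfies $\chi\circ J=-\varphi$. The eleventh is

$$J_0\theta=\theta_1E_{13}+\theta_2E_{14}+\theta_3E_{15}+\theta_4\tau(0)+\theta_5\tau(1),$$

where $E_i$ is the $i$-th unit row. Let $C_0\ge1$ bound their operator norms, and set $\varrho=1/(8C_0)$.

**Claim 2:** *For each of these maps $J$, there is a continuous function $\theta$ on $\{a:|a|\le\varrho\}$ such that*

$$\pi_J(a):=a+J\theta(a)\in M,\qquad|\theta(a)|\le2\,|h(a)-u(a)|.$$

For $\eta\le\varrho$, the map $\theta\mapsto h(a+J\theta)-u(a)$ sends the ball $\{|\theta|\le2\varrho\}$ into itself and is a contraction with constant at most $1/8$. Its fixed point depends continuously on $a$ and has both properties.

From now on, let $h_0=h(0)$, and let $\gamma$ be the infimum of $P(\omega)$.

**Claim 3:** *The problem $P(\omega)$ is feasible, and*

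$$\gamma\le r(0)-|h_0|+C\eta|h_0|.\tag{5}$$

Suppose first that $h_0\ne0$. Choose a guard $\Gamma$ whose functional satisfies $\varphi(h_0)=|h_0|$, and let $J$ be its right inverse. By the choice of $D$,

$$Jh_0=\sum_{v\in\Gamma}\lambda_vp_v,\qquad\lambda_v\ge|h_0|/16,\qquad\chi(Jh_0)=-|h_0|.$$

The row $a=Jh_0+\eta|h_0|\tau(s_\Gamma)$ satisfies $|a|\le C|h_0|\le C\eta$ and $|h(a)-u(a)|\le C\eta|h_0|$. By Claim 2, passing to $\pi_J(a)$ changes each $\lambda_v$ by at most $C\eta|h_0|$ and leaves the coefficient of $\tau(s_\Gamma)$ unchanged. Thus $\pi_J(a)\in M\cap N(\Gamma,s_\Gamma)$. By Lemma 3.3, this row gives a feasible point of $P(\omega)$. Its cost is at most the right-hand side of (5).

Suppose now that $h_0=0$. For small $t>0$ and $\xi\in\Delta$, let

$$a_t(\xi)=t\Big(\sum_v\xi_vp_v+\tau(0)\Big),\qquad\text{so that}\qquad u(a_t(\xi))=t\,(g(\xi),0,0).$$

Write $\pi_{J_0}(a_t(\xi))=a_t(\xi)+J_0\theta(\xi)$. Since $h(0)=0$, Claim 2 shows that this row has norm at most $Ct$, so the value of $h$ at it has norm at most $C\eta t$. The row lies in $M$, and hence

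$$|\theta(\xi)+t\,(g(\xi),0,0)|\le C\eta t.\tag{6}$$

The continuous map $-(\theta_1,\theta_2,\theta_3)/t$ is therefore within distance 1 of $g$. By Lemma 3.2(ii), it vanishes at a point $\xi$ of some simplex $\sigma\in\Delta$. At this point,

$$\pi_{J_0}(a_t(\xi))=t\sum_v\xi_vp_v+\mu\tau(s),\qquad\mu=t+\theta_4+\theta_5,\quad s=\theta_5/\mu.$$

By (6), $\mu>0$ and $|s|\le1/40$. Lemma 3.3 gives a feasible point of cost at most $r(0)+Ct$. Letting $t\searrow0$ proves (5).

Now let $(x,y)$ be a near pair with $y=(w,s,1)$, and let $a=a(x)$. By Lemma 3.3,

$$a=\sum_{v\in\sigma(y)}\lambda_vp_v+\mu\tau(s),\qquad\lambda\ge0,\quad\mu>0.$$

Let $\sigma=\{v:\lambda_v>0\}$. The pair $(\sigma,s)$ is admissible.

**Claim 4:** *If $\sigma$ is not an entire guard, then $\Phi(a)>\gamma$.*

Since $u(a)=h(a)$, we have $|u(a)-h_0|\le\eta|a|$. In particular, $|h_0|\le2|a|$. Lemma 3.4(ii) and (5) give

$$\Phi(a)\ge r(0)-|h_0|+(\kappa-2\eta)|a|\ge\gamma+(\kappa-C\eta)|a|.$$

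The last term is positive, because $a\ne0$ and $\eta$ is small.

**Claim 5:** *If $\sigma$ is an entire guard, there is an $a'\in M$ with $y\in S(a')$ and $\Phi(a')<\Phi(a)$.*

In this case $\sigma(y)=\sigma$. Let $\varphi$ and $J$ belong to this guard. Lemma 3.4(i) gives $|a|\le|h(a)|/\kappa\le\eta/\kappa<\varrho$. The direction $n=\tau(s)-Ju(\tau(s))$ satisfies $|n|\le C$, $u(n)=0$, and, by (3),

$$\chi(n)=1+\varphi(u(\tau(s)))\ge\tfrac{19}{20}.$$

For small $t>0$, let $a'=\pi_J(a-tn)$. Since $a\in M$ and $u(n)=0$, Claim 2 yields $|a'-(a-tn)|\le C\eta t$. Therefore

$$\Phi(a')\le\Phi(a)-\tfrac{19}{20}t+C\eta t<\Phi(a).$$

The row $a'$ is a combination of $\tau(s)$ and the $p_v$ with $v\in\sigma$. As $t\searrow0$, its coefficients tend to the positive coefficients of $a$. Thus $a'\in N(\sigma,s)$ for small $t$, and $y\in S(a')$ by Lemma 3.3.

Claim 4 provides a cheaper near pair with $y'\in\Theta$, and Claim 5 provides one with $y'=y$. One of the two always applies. $\square$

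*Proof of Theorem 4.1.* If $f$ extends, the pair $(x^\circ,y^\circ)$ of Proposition 4.2 is optimal. Otherwise, Proposition 4.3 shows that $P(\omega)$ is feasible and that every feasible point can be improved. $\square$

### 4.3. Consequences

**Corollary 4.4.** *Consider the instances with $p=14$, $q=19$, and the fixed data $X,A,b,c,e$ of Section 3.2.*

(i) *It is undecidable whether such an instance is irreparable relative to $W$.*

(ii) *The set of those that are irreparable relative to $W$ is not recursively enumerable.*

(iii) *No computable function assigns to each instance a degree $k$ such that repairability in some $W_j$ implies repairability in $W_k$.*

*Proof.* By Theorem 4.1, the instance constructed from $(T,T_0,f)$ is irreparable relative to $W$ if $f$ does not extend, and repairable in some $W_j$ if it does. Together with Theorem 3.1, this proves (i).

If (ii) failed, we could enumerate the irreparable instances while testing $W_1,W_2,\dots$ with Proposition 2.4. On a constructed instance, exactly one of the two searches would succeed, which would decide whether $f$ extends. If (iii) failed, one application of Proposition 2.4 would decide it. $\square$

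Statement (ii) means that every algorithmically checkable sufficient condition for irreparability misses some irreparable instance.

*Remark 4.5.* The repair in Theorem 4.1(i) tends to zero in every $C^k$ norm, while Theorem 4.1(ii) covers all small Lipschitz perturbations. Undecidability therefore holds for the Lipschitz norm and for every $C^k$ norm with $k\ge1$, whether or not $\rho$ and $\delta$ are allowed. It also holds if Definition 2.2 is strengthened to require that all small perturbations be feasible.

*Remark 4.6.* The repairs in Theorem 4.1(i) are not stable under further perturbation. The proof of Proposition 4.3 uses its hypothesis on $f$ only when $h_0=0$. Thus a small perturbation with $h_0\ne0$ leaves the problem without a solution even if $f$ extends.

## 5. Problems Without Coupling Constraints

In classical linear bilevel optimization, coupling constraints can be removed by exact penalization (Henke et al. 2025). For our instances, one penalty parameter works for all the perturbations that we need. Add a follower variable $t$ and set

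$$Y^+=\{(y,t):y\in Y,\ \operatorname{dist}(y,\Theta)\le t\le3\}\subset\mathbb R^{20}.$$

This is a computable rational polytope. It projects onto $Y$, because $\Theta\subset Y$ and $Y$ has diameter 3. With $d$ from Lemma 3.3, consider

$$
\begin{aligned}
\min_{x,y,t}\quad & c^\top x+\tfrac6d\,t+\rho(x)\\
\text{s.t.}\quad & x\in X,\\
& (y,t)\in\operatorname{argmin}_{y',t'}\{e^\top y':(y',t')\in Y^+,\ (A(x)+\alpha(x))\,y'\le\delta\}.
\end{aligned}
\tag{7}
$$

This problem has the form (15) of Daniilidis et al. (2026). All coefficients of the rotating constraint are perturbed except the zero coefficient of $t$.

**Theorem 5.1.** *Both statements of Theorem 4.1 hold for (7). Hence irreparability is undecidable for linear bilevel problems with rotations that have no coupling constraints, 14 leader variables, 20 follower variables, and one rotating constraint. Here irreparability is taken relative to the $C^1$ perturbations $(\rho,\alpha,\delta)$ that leave the last coefficient of this constraint unchanged.*

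*Proof.* The follower is indifferent to $t$, so the leader takes $t=\operatorname{dist}(y,\Theta)$. If $\|\rho\|_\infty<1$, the values of $c^\top x+\rho(x)$ on $X$ differ by less than 6. Thus every pair with $\operatorname{dist}(y,\Theta)\ge d$ is worse in (7) than every feasible point of $P(\omega)$. Such a feasible point exists in both cases of Theorem 4.1, so only near pairs matter.

If $f$ extends, all near pairs in Proposition 4.2 have $x=x^\circ$, and $(x^\circ,y^\circ,0)$ is optimal. If $f$ does not extend, Proposition 4.3 lowers the cost of any near pair without increasing its penalty, so no optimal solution exists. Undecidability follows from Theorem 3.1. $\square$

## 6. Conclusion

For CE problems with one affine rotating constraint and a fixed number of follower variables, existence of a solution can be tested in polynomial time. Whether a solution can be restored by an arbitrarily small $C^1$ perturbation cannot be tested by any algorithm, already with 14 leader and 19 follower variables. In the instances constructed here, a repair exists exactly when a given map into the 2-sphere extends continuously.

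Three cases are not settled by our proofs:

- problems with a linear leader objective and no coupling constraints in which every coefficient of the rotating rows is perturbed;
- coefficient perturbations that are small only in the uniform norm;
- repairs that are required to remain solvable under further small perturbations.

We have also made no attempt to minimize the dimensions.
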